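# Decomposability and collapsibility of graphical models for multivariate time series by orthogonal projection

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give short proofs of the results of Fried & Didelez on decomposition, collapsibility, dynamic regression and invariance of partial spectral coherencies. Their assumptions are unchanged: the series is stationary, with absolutely summable autocovariances and an everywhere regular spectral matrix. The proofs use orthogonal projections in the time domain, invert no matrix and assume no Markov property. One further assertion of theirs, the invariance of partial cross-spectra involving a component of the separating set, is false. We give a counterexample and prove that these spectra agree up to a positive factor depending on the frequency.

*Some key words:* Collapsibility; Conditional orthogonality; Dynamic regression; Partial correlation graph; Partial spectral coherency.

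## 1 Introduction

A partial correlation graph records which components of a multivariate time series remain linearly related after adjustment for all the others (Brillinger, 1996, Dahlhaus, 2000). Discarding some components changes the adjustment, and may therefore change both the graph and the strength of the associations. Frydenberg (1990) and Whittaker (1990, chapter 12) treat this problem for independent observations.

Fried & Didelez (2003) treat it for stationary series with summable autocovariances and a regular spectral matrix. Their Propositions 1 and 2 give graphical conditions under which no edges are created, and Proposition 3 relates zero partial correlation to zero filter coefficients. Proposition 4a), their strongest result, states that the partial spectral coherencies within a set $A$ are unaffected by discarding a set $B$ that is partially uncorrelated with $A$ given the rest. The first two results rest on the global Markov property of Dahlhaus (2000). The other two rest on the Fourier representation of the optimal filter and the inversion of a partitioned matrix. Our statements and numbering refer to the preprint version of their paper, which we have not compared with the journal text.

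The shortest alternative known to us goes through the inverse spectral matrix. One computes the partial spectra from the optimal filter and expresses partial coherencies and partial uncorrelatedness through entries of the inverse. One then obtains the inverse for a subprocess as a Schur complement. For these steps see Dahlhaus (2000, Theorem 2.4 and Remark 2.5) and Fasen-Hartmann & Schenk (2025, Lemma 3.5, Proposition 3.8 and Lemma 3.9).

None of these computations is needed. The neighbours of a vertex are the components that occur in its best linear predictor, and a best predictor remains best when unused components are discarded. This gives decomposition and collapsibility, with the global Markov property as a by-product. Proposition 4a) takes a single orthogonality check.

The tools are classical, and our contribution is to show that they suffice. Relations (2) and (4) below are instances of standard properties of conditional orthogonality (Eichler, 2007, Appendix A, Lindquist & Picci, 2015, chapter 2); both are proved here. Fasen-Hartmann & Schenk (2025) define partial correlation by projections, and Materassi & Salapaka (2019) define separation by vanishing filter components. The idea of comparing coherencies by showing that residual series coincide is that of Fried & Didelez. The path argument for Proposition 2 is familiar from sparse Gaussian elimination (Rose et al., 1976).

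We cannot prove Proposition 4b) of Fried & Didelez as stated, because it fails for a trivariate white noise. We replace it by an exact identity that still permits an edge to be checked in a subprocess.

Section 2 fixes the notation and Section 3 contains the proofs. Section 4 explains what the correction means for model selection, and Section 5 concludes.

## 2 Graphical Models for Multivariate Time Series

### 2.1 Graph Notations

Let $G$ be an undirected graph on a finite set $V$. We write $G_A$ for the subgraph induced by $A\subseteq V$, and call $A$ *complete* if any two of its vertices are neighbours. The *boundary* of $A$ is the set of vertices outside $A$ with a neighbour in $A$. The *connectivity components* of $A$ are those of $G_A$. Paths may repeat vertices, and $S$ *separates* $A$ and $B$ if it meets every path between them. A *decomposition* of $G$ is a partition $(A,B,S)$ of $V$ in which $S$ is complete and separates $A$ and $B$.

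### 2.2 Partial Correlation Graphs

Throughout, $X_V=\{X_v(t):v\in V,\ t\in\mathbb Z\}$ is a real stationary series with absolutely summable autocovariances, whose spectral matrix $f(\lambda)$ is regular at all frequencies. We subtract the means, which affects neither optimal filters nor residuals.

For $C\subseteq V$ let $H_C$ be the closed linear span of $\{X_v(t):v\in C,\ t\in\mathbb Z\}$, with covariance as inner product, and let $P_C$ be the orthogonal projection onto $H_C$. The best linear predictor of $X_a(t)$ from $X_C$ is $P_CX_a(t)$. The *residual*
$$\varepsilon_{a\cdot C}(t)=X_a(t)-P_CX_a(t)$$
is the only element of $X_a(t)+H_C$ that is orthogonal to $H_C$.

Regularity makes the coefficients of a predictor unique. Indeed, by continuity the eigenvalues of $2\pi f(\lambda)$ lie in a fixed interval $[m,M]$ with $m>0$. For a finite sum $Y=\sum_t c(t)'X_V(t)$ we have $\operatorname{var}(Y)=\int_{-\pi}^{\pi}\hat c^{\,*}f\,\hat c\,d\lambda$, where $\hat c(\lambda)=\sum_tc(t)e^{-i\lambda t}$. Parseval's identity therefore gives
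$$m\sum_t\|c(t)\|^2\le \operatorname{var}(Y)\le M\sum_t\|c(t)\|^2 .$$
Passing to limits, each $Y\in H_V$ has exactly one such expansion with square summable coefficients. Say that $Y$ *uses* the component $v$ if some coefficient $c_v(t)$ is nonzero. Then
$$Y\in H_C\iff Y\text{ uses only components in }C. \tag{1}$$

By stationarity, $P_CX_a(t)=\sum_h d_{a,C}(h)X_C(t-h)$ with coefficients that do not depend on $t$. These form the *optimal filter*. Under our assumptions it is absolutely summable (Brillinger, 1981, Theorem 8.3.1); we quote this fact only so that transfer functions and residual spectra are defined at every frequency. For $a,b\notin C$, the *partial cross-spectrum* and the *partial spectral coherency* are
$$f_{ab\cdot C}(\lambda)=\frac1{2\pi}\sum_h\operatorname{cov}\{\varepsilon_{a\cdot C}(h),\varepsilon_{b\cdot C}(0)\}e^{-i\lambda h},\qquad R_{ab\cdot C}=\frac{f_{ab\cdot C}}{(f_{aa\cdot C}\,f_{bb\cdot C})^{1/2}} .$$
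Here $f_{aa\cdot C}>0$, since $f$ is positive definite and the transfer function from $X_V$ to $\varepsilon_{a\cdot C}$ has $a$th entry one.

For disjoint sets $A,B,C$ we write $A\perp\!\!\!\perp B\mid C$ if $\varepsilon_{a\cdot C}(t)\perp\varepsilon_{b\cdot C}(u)$ for all $a\in A$, $b\in B$ and $t,u\in\mathbb Z$. The *partial correlation graph* $G(W)$ of a subprocess $X_W$ joins distinct $a,b\in W$ unless $a\perp\!\!\!\perp b\mid W\setminus\{a,b\}$. We put $G=G(V)$. The problem is to compare $G(W)$ with the induced subgraph $G_W$.

As a running example, take independent standard normal variables $Z_j(t)$ and set
$$X_1(t)=Z_1(t)+Z_2(t),\qquad X_2(t)=Z_2(t),\qquad X_3(t)=Z_2(t)+Z_3(t).$$
The spectral matrix is constant and regular. Since $\varepsilon_{1\cdot2}=Z_1$ and $\varepsilon_{3\cdot2}=Z_3$, we have $1\perp\!\!\!\perp3\mid2$.

## 3 Decomposition of Partial Correlation Graphs

A residual $\varepsilon_{a\cdot C}(t)$ is orthogonal to $H_C$, so it has the same covariance with $\varepsilon_{b\cdot C}(u)$ as with $X_b(u)$. Hence, for disjoint $A,B,C$,
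$$\begin{aligned}A\perp\!\!\!\perp B\mid C&\iff \varepsilon_{a\cdot C}(t)\perp H_{B\cup C}&&\text{for all }a\in A,\ t\in\mathbb Z\\ &\iff P_{B\cup C}X_a(t)\in H_C&&\text{for all }a\in A,\ t\in\mathbb Z.\end{aligned}\tag{2}$$
The last two conditions are equivalent because each says that $P_{B\cup C}X_a(t)=P_CX_a(t)$.

**LEMMA.** Let $B\subseteq W\subseteq V$ and $a\in W\setminus B$. If no neighbour of $a$ in $G(W)$ lies in $B$, then $a$ has the same neighbours in $G(W\setminus B)$ as in $G(W)$.

*Proof.* Let $Y=P_{W\setminus\{a\}}X_a(t)$. By (2), a vertex $b\in W\setminus\{a\}$ is not joined to $a$ iff $Y\in H_{W\setminus\{a,b\}}$. By (1), the neighbours of $a$ are thus exactly the components used by $Y$. As none of them is in $B$, the variable $Y$ lies in the smaller space $H_{(W\setminus B)\setminus\{a\}}$ and is the best predictor from that space too. The components it uses are therefore also the neighbours of $a$ in $G(W\setminus B)$. □

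**PROPOSITION 1 (decomposition).** For every decomposition $(A,B,S)$ of $G$, each edge missing in $G_{A\cup S}$ is missing in $G(A\cup S)$.

*Proof.* Since $S$ is complete, the missing edge has an end $a\in A$. This vertex has no neighbour in $B$, so by the Lemma it gains no neighbour when $B$ is discarded. □

Collapsibility follows from the same lemma if components are discarded singly.

**PROPOSITION 2 (collapsibility).** Suppose that every connectivity component of $B\subseteq V$ has a complete boundary in $G$. Then each edge missing in $G_{V\setminus B}$ is missing in $G(V\setminus B)$.

*Proof.* By the Lemma, discarding one vertex $v$ can create an edge only between two current neighbours of $v$. Such an edge replaces a path of length two through $v$. Induction on $|B|$ gives, for any $B\subseteq V$:
$$\text{the ends of an edge of }G(V\setminus B)\text{ are joined in }G\text{ by a path with all inner vertices in }B. \tag{3}$$
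If this path has no inner vertex, it is an edge of $G$. Otherwise its inner vertices lie in one connectivity component of $B$. Both ends then belong to the boundary of that component, and are again neighbours in $G$. □

Statement (3) contains the global Markov property. If $C$ separates two vertices $a,b\notin C$, take $B=V\setminus(C\cup\{a,b\})$. No path as in (3) joins $a$ and $b$, so $a\perp\!\!\!\perp b\mid C$. The statement for sets follows pair by pair.

**PROPOSITION 3 (dynamic regression).** For a partition $(A,B,S)$ of $V$, we have $A\perp\!\!\!\perp B\mid S$ iff the optimal filters $d_{a,B\cup S}$, $a\in A$, give zero weight to all components in $B$ at all lags.

*Proof.* Take $C=S$ in (2) and apply (1). □

We turn from the edges to the partial spectra. Under the hypothesis $A\perp\!\!\!\perp B\mid S$, Proposition 4b) of Fried & Didelez asserts that $f_{as\cdot V\setminus\{a,s\}}=f_{as\cdot(A\cup S)\setminus\{a,s\}}$ for $a\in A$ and $s\in S$. Our example satisfies the hypothesis with $A=\{1\}$, $S=\{2\}$ and $B=\{3\}$. However, $\varepsilon_{1\cdot3}=X_1-X_3/2$ and $\varepsilon_{2\cdot3}=X_2-X_3/2$ have covariance $1/2$ at lag zero, whereas $X_1$ and $X_2$ have covariance $1$. All other lags contribute nothing, so at every frequency
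$$f_{12\cdot3}(\lambda)=\frac1{4\pi}\ne\frac1{2\pi}=f_{12}(\lambda).$$
The original proof identifies $\varepsilon_{a\cdot(A\cup S)\setminus\{a,s\}}$ with $\varepsilon_{a\cdot V\setminus\{a,s\}}$, which here are $X_1$ and $X_1-X_3/2$. In the next proposition, part a) is the original statement and part b) is the correction.

**PROPOSITION 4.** Suppose that $A\perp\!\!\!\perp B\mid S$ for a partition $(A,B,S)$ of $V$, and put $U=A\cup S$. Then the following hold at every frequency $\lambda$.

a) For distinct $a,\tilde a\in A$,
$$R_{a\tilde a\cdot V\setminus\{a,\tilde a\}}(\lambda)=R_{a\tilde a\cdot U\setminus\{a,\tilde a\}}(\lambda).$$

b) For $a\in A$ and $s\in S$,
$$f_{as\cdot V\setminus\{a,s\}}(\lambda)=\kappa(\lambda)\,f_{as\cdot U\setminus\{a,s\}}(\lambda),\qquad\text{where }\ \kappa(\lambda)=\frac{f_{ss\cdot V\setminus\{a,s\}}(\lambda)}{f_{ss\cdot U\setminus\{a,s\}}(\lambda)}>0 .$$

*Proof.* a) Let $S\subseteq C\subseteq U$, $a\in A$ and $b\in B$, and write
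$$X_b(u)=P_SX_b(u)+\varepsilon_{b\cdot S}(u).$$
The first term lies in $H_C$, and the second is orthogonal to $H_U$ by (2), applied to $B\perp\!\!\!\perp A\mid S$. The residual $\varepsilon_{a\cdot C}(t)$ is orthogonal to $H_C$ and lies in $H_U$, so it is orthogonal to both terms. It is therefore orthogonal to $H_{B\cup C}$, which means that
$$\varepsilon_{a\cdot B\cup C}=\varepsilon_{a\cdot C}. \tag{4}$$
With $C=U\setminus\{a,\tilde a\}$, the two coherencies are thus computed from the same pair of residual series.

b) By (4) with $C=U\setminus\{a\}$, the best predictor of $X_a(t)$ from $X_{W\setminus\{a\}}$ is the same for $W=U$ and $W=V$. Let $e(t)$ be its error and $d(h)$ its coefficient of $X_s(t-h)$. For either choice of $W$ put $T=W\setminus\{a,s\}$. Then $X_a(t)-\sum_hd(h)X_s(t-h)-e(t)$ lies in $H_T$, and applying $I-P_T$ gives
$$\varepsilon_{a\cdot T}(t)=\sum_hd(h)\,\varepsilon_{s\cdot T}(t-h)+e(t). \tag{5}$$
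The error $e(t)$ is orthogonal to $H_{W\setminus\{a\}}$, which contains the whole series $\varepsilon_{s\cdot T}$. Taking cross-spectra with this series yields $f_{as\cdot T}=D\,f_{ss\cdot T}$, where $D(\lambda)=\sum_hd(h)e^{-i\lambda h}$. Hence $f_{as\cdot T}/f_{ss\cdot T}$ is the same for $W=U$ and $W=V$. □

In the example, $D=1$ and $\kappa=1/2$. The quantity preserved between $A$ and $S$ is the transfer function of the regression, rather than the partial cross-spectrum.

## 4 Selection of Partial Correlation Graphs

The stepwise procedure of Fried & Didelez uses their Proposition 4b) to examine an edge $(a,s)$ in the subprocess $X_U$. Under the hypothesis of Proposition 4 this remains legitimate. Since $\kappa>0$, the two partial cross-spectra vanish at the same frequencies and have the same phase elsewhere. The null hypothesis of a missing edge is therefore the same in $X_U$ and $X_V$.

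The strength of the association may differ, but only in one direction. With $C=U\setminus\{a,s\}$, the series $\varepsilon_{s\cdot C}$ is the sum of $\varepsilon_{s\cdot B\cup C}$ and a series in $H_{B\cup C}$. These are orthogonal at all lags, so their spectra add and $\kappa\le1$. Moreover, if $f_{ee}$ is the spectrum of $e$, then (5) gives
$$|R_{as\cdot T}|^2=\frac{|D|^2f_{ss\cdot T}}{|D|^2f_{ss\cdot T}+f_{ee}},$$
which is nondecreasing in $f_{ss\cdot T}$. Consequently
$$|R_{as\cdot V\setminus\{a,s\}}(\lambda)|\le|R_{as\cdot U\setminus\{a,s\}}(\lambda)| .$$
In the example the squared coherencies are $1/3$ and $1/2$. Chaudhuri (2014) gives inequalities of this kind for Gaussian vectors. Thus an edge between $A$ and $S$ can appear stronger in the subprocess even without sampling error, which matters when edges are graded by the size of their coherency.

## 5 Conclusion

Propositions 1, 2, 3 and 4a) of Fried & Didelez follow, under the original assumptions, from the uniqueness of orthogonal projections and of filter coefficients. Their Proposition 4b) needs the factor $\kappa$. The proofs also show where the assumptions enter. The graphical results use regularity only through (1). The residual identity (4), which gives Proposition 4a), uses neither regularity nor stationarity: it holds for any centred series with finite second moments satisfying $A\perp\!\!\!\perp B\mid S$.
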